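# Optimal Eluder Dimension Bounds for Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the Bayesian regret of posterior sampling, also called Thompson sampling, depends on the eluder dimension $d$ of the class of reward functions. For noise level $\sigma$, Russo and Van Roy give a $T$-period bound of order $\sigma\sqrt{d\,\dim_K T\log T}$, where $\dim_K$ is the Kolmogorov dimension. We make two contributions. The first is a bound with leading term $\sigma\sqrt{dT\min\{\log N,\ d\log d\}}$, where $N$ is a covering number. In particular, regret is $O(\sigma d\sqrt{T\log d})$, with no entropy term and no factor of $\log T$. The same leading term holds when the noise has only a finite variance. The second contribution is a lower bound for all policies that matches up to a universal constant, so the factor $\sqrt{\log d}$ is necessary. We also find the exact worst-case order when the eluder dimension grows polynomially in the inverse scale. For a fixed action set, we show that posterior sampling has the same worst case, although another policy does strictly better.

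## 1. Introduction.

We study an agent who repeatedly picks an action from a set that may change over time, and then observes a noisy reward. Mean rewards are given by an unknown member of a known class $\mathcal F$, drawn from a prior. Under *posterior sampling*, the agent draws a function from her current posterior and acts as if it were the true one.

Russo and Van Roy [20] introduced the eluder dimension to analyze this algorithm for an arbitrary class. Suppose that mean rewards lie in $[0,C]$ and that the noise is $\sigma$-sub-Gaussian. Their main result [20, Proposition 10] bounds the Bayesian regret by

$$1+(d+1)C+16\sigma\sqrt{d\,\big(1+o(1)+\dim_K(\mathcal F)\big)\,T\log T}.\tag{1}$$

Here $d$ is the eluder dimension at scale $1/T$, and $\dim_K$ is the Kolmogorov dimension. For finite classes, their leading term is of order $\sigma\sqrt{dT\log(|\mathcal F|T)}$. This leaves open whether the logarithm of the horizon is needed, and whether the eluder dimension must multiply the entropy.

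We make two contributions, which together answer these questions. The first is the bound

$$\mathrm{BayesRegret}(T,\pi^{\rm PS})\le 16dC+600\,\sigma\sqrt{d\,T\,\min\{1+\log N,\ d\log(14d)\}},\tag{2}$$

in which the eluder dimension $d$ and the covering number $N$ are measured at scale $\sigma/\sqrt T$. The first entry of the minimum recovers (1) up to constants, and removes $\log T$ from the bound for finite classes. The second entry shows that a class of bounded eluder dimension has regret $O(\sqrt T)$, even when its covering numbers are unbounded.

The second contribution is a matching lower bound. Consider all problems with rewards in $[0,1]$, at most $N$ reward functions, and eluder dimension at most $d$ at every scale. For large $d$, for $N$ at least a fixed power of $d$, and for every $T$, the worst-case Bayesian regret is

$$\Theta\Big(\min\Big\{T,\ \sqrt{dT\log N},\ d\sqrt{T\log d}\Big\}\Big).$$

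This holds both for posterior sampling and for the best policy. If instead the eluder dimension at scale $\gamma$ is at most $\gamma^{-p}$, the worst case is $\Theta\big(T(\log T/T)^{2/(p+2)^2}\big)$.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 gives a regret decomposition, from which Section 5 derives the upper bound. Section 6 presents the lower bound, and Section 7 treats fixed action sets. The longer probabilistic arguments are in the appendices.

## 2. Related Literature.

We first explain the sense in which our bounds are optimal. We then compare them with earlier results and identify the ideas we borrow.

### 2.1. Measures of Performance.

Our upper bounds hold for every class, prior and process of action sets. Our lower bounds exhibit a hard problem with prescribed eluder dimension and entropy. Together they identify the best guarantee expressible through these two quantities.

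A particular class can be easier than this worst case. Posterior sampling has Bayesian regret $O(\sqrt{|\mathcal A|T})$ with finitely many actions [7]. For $n$-dimensional linear models, the information-theoretic method of [21] gives $O(n\sqrt{T\log T})$ [10]. We do not improve such specialized bounds.

### 2.2. Related Results.

Hanneke [14] showed that the eluder dimension controls covering numbers. Indeed, if the dimension is at most $d$ at all scales, then discretizing function values on a maximal independent sequence gives $\log N(\alpha)\le d\log(1+C\sqrt d/\alpha)$. Combined with [20], this yields a bound of order $d\sqrt{T\log T}$, the best we know of in terms of $d$ alone. We replace $\log T$ by $\log d$ and show that no further reduction is possible.

Grant and Leslie [13] tune the scale in (1) to treat nonparametric classes. Foster et al. [11] use posterior sampling to bound the decision-estimation coefficient by the eluder dimension, or by the squared star number, up to logarithmic factors. Their approach, with standard rates for online regression, already points to the exponents in our Proposition 5. What is new in that proposition is the exact order and the lower bound. Other work localizes the eluder dimension [4] or allows heavy-tailed noise [24], while retaining entropy terms and logarithmic factors.

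Lower bounds involving the eluder dimension are known for gap-dependent regret [12] and variance-dependent regret [15]. The $\Omega(n\sqrt T)$ bound for linear models [19] does not settle our question, since their eluder dimension at scale $\gamma$ is of order $n\log(1/\gamma)$ [17]. We know of no earlier lower bound matching the product of eluder dimension and entropy up to a constant.

Our upper bound uses the probability matching identity and the counting argument of [20]. Sorting observations into layers is due to Auer [2], and Wu et al. [22] do so for classes of bounded eluder dimension. Letting the confidence level vary with the scale follows [1, 7, 18]. Replacing a class by finitely many sequential predictors follows [6], and we apply it to a localized version of the covering argument above. We select a predictor by pairwise comparisons as in [5], using Catoni's influence function [8] for heavy tails.

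Our lower bound hides a message behind a random nuisance parameter, in the spirit of wiretap coding [23]. It also uses the reduction to flat distributions from the study of randomness extraction [9], and the averaging argument of [3].

## 3. Problem Formulation.

We use the model of [20]. Let $\mathcal F=\{f_\rho:\rho\in\Theta\}$ be a class of real functions on an action set $\mathcal A$, and let $\theta$ be drawn from a prior on $\Theta$. In period $t$ the agent sees a possibly random set $\mathcal A_t\subseteq\mathcal A$, selects $A_t\in\mathcal A_t$, and observes $R_t=f_\theta(A_t)+\xi_t$.

The history $H_t$ consists of $\mathcal A_t$ and all earlier action sets, actions and rewards. A policy draws $A_t$ from a distribution determined by $H_t$. The noise satisfies $\mathbb E[\xi_t\mid H_t,\theta,A_t]=0$. With $A_t^*\in\arg\max_{a\in\mathcal A_t}f_\theta(a)$, define

$$\mathrm{BayesRegret}(T,\pi)=\mathbb E\sum_{t=1}^T\big[f_\theta(A_t^*)-f_\theta(A_t)\big].$$

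The same expectation conditioned on $\theta$ is written $\mathrm{Regret}(T,\pi,\theta)$. Posterior sampling, $\pi^{\rm PS}$, is the policy under which $A_t$ and $A_t^*$ have the same law given $H_t$. As in [20], we assume measurability and the existence of maximizing actions throughout.

Fix $C,\sigma>0$. Assumption 1 is always in force, together with Assumption 2 or the weaker Assumption 2′.

**Assumption 1.** Every $f\in\mathcal F$ takes values in $[0,C]$.

**Assumption 2.** $\mathbb E[e^{\lambda\xi_t}\mid H_t,\theta,A_t]\le e^{\lambda^2\sigma^2/2}$ for all $t$ and all $\lambda\in\mathbb R$.

**Assumption 2′.** $\mathbb E[\xi_t^2\mid H_t,\theta,A_t]\le\sigma^2$ for all $t$.

Rewards in $[0,1]$ satisfy these assumptions with $C=1$ and $\sigma=1/2$.

**Definition 1 ([20]).** An action $a$ is *$\gamma$-independent* of $a_1,\dots,a_n$ if there are $f,\tilde f\in\mathcal F$, called *witnesses*, such that

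$$\sum_{s=1}^n\big(f(a_s)-\tilde f(a_s)\big)^2\le\gamma^2\qquad\text{and}\qquad f(a)-\tilde f(a)>\gamma.\tag{3}$$

A sequence is $\gamma$-independent if each term is $\gamma$-independent of the earlier ones. The *eluder dimension* $\dim_E(\mathcal F,\epsilon)$ is the largest length of a sequence that is $\gamma$-independent for some $\gamma\ge\epsilon$.

We write $N(\alpha)$ for the $\alpha$-covering number of $\mathcal F$ in the supremum norm, and $[n]=\{1,\dots,n\}$.

We will twice use the following standard fact. If a random vector $\zeta\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle w,\zeta\rangle}\le e^{s^2\|w\|_2^2/2}$ for all $w$, then

$$\mathbb P\big(\|\zeta\|_2^2>y\big)\le 2^{n/2}e^{-y/(4s^2)}.\tag{4}$$

To see this, average over a centered Gaussian $w$ with covariance $I/(2s^2)$. This gives $\mathbb Ee^{\|\zeta\|_2^2/(4s^2)}\le2^{n/2}$, and Markov's inequality applies.

## 4. Nested Confidence Sets and a Regret Decomposition.

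The analysis in [20] charges $CT$ when its confidence set fails, so the failure probability must shrink with $T$. We use one set for each scale. When a fine set fails, the coarser ones still limit the loss.

Fix $\gamma\in(0,C)$ and let $\gamma_j=2^j\gamma$. Let $m$ be the least integer with $\gamma_m\ge C$, so that $\sum_{j=0}^{m-1}\gamma_j<\gamma_m<2C$. Consider possibly empty sets

$$\mathcal F_{0,t}\subseteq\mathcal F_{1,t}\subseteq\dots\subseteq\mathcal F_{m,t}=\mathcal F$$

determined by $H_t$. Let $w_{j,t}(a)=\sup_{f,\tilde f\in\mathcal F_{j,t}}\big(f(a)-\tilde f(a)\big)$, with value zero for an empty set. Define

$$\ell_t(a)=\min\{j:\ w_{i,t}(a)\le\gamma_i\text{ for all }i\ge j\},\qquad J=\min\{j:\ f_\theta\in\mathcal F_{j,t}\text{ for all }t\le T\}.$$

Both take values in $\{0,\dots,m\}$. Finally, let $\hat f_t$ be an element of the smallest nonempty set in the chain, chosen as a function of $H_t$.

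**Proposition 1.** *For any such sets,*

$$\mathrm{BayesRegret}(T,\pi^{\rm PS})\le 2T\,\mathbb E\gamma_J+2\,\mathbb E\sum_{t=1}^T\gamma_{\ell_t(A_t)}.$$

*Proof.* Fix $a$ and let $i=\max\{J,\ell_t(a)\}$. Both $f_\theta$ and $\hat f_t$ belong to $\mathcal F_{i,t}$, and $w_{i,t}(a)\le\gamma_i$. Hence

$$|f_\theta(a)-\hat f_t(a)|\le\gamma_J+\gamma_{\ell_t(a)}.\tag{5}$$

Put $U_t(a)=\hat f_t(a)+\gamma_{\ell_t(a)}$. Applying (5) at $A_t^*$ and at $A_t$ gives

$$f_\theta(A_t^*)-f_\theta(A_t)\le U_t(A_t^*)-U_t(A_t)+2\gamma_J+2\gamma_{\ell_t(A_t)}.$$

Since $U_t$ is determined by $H_t$, posterior sampling satisfies $\mathbb EU_t(A_t^*)=\mathbb EU_t(A_t)$. Take expectations and sum over $t$. ∎

## 5. Bounds for General Function Classes.

Our bound involves two scales: the accuracy $\epsilon$ to which the agent optimizes, and the finer accuracy $\alpha$ to which she estimates. Fix $\epsilon>0$ and a positive integer $d\ge\dim_E(\mathcal F,\epsilon)$, and let $\alpha=\epsilon/(7\sqrt d)$. Fix $D\in\mathbb N\cup\{\infty\}$ with $D\ge\max\{d,\dim_E(\mathcal F,\alpha)\}$, and set

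$$h=\min\{1+\log N(\alpha),\ D\log(14D)\}.\tag{6}$$

We assume $h<\infty$, and note that $h\ge1$. In this section $\gamma\ge\epsilon$ and $\alpha_j=\gamma_j/(7\sqrt d)\ge\alpha$.

### 5.1. Confidence Bounds.

We construct the sets recursively in time. For $0\le j<m$, *layer $j$* uses only the periods in

$$S_j=\{s\le T:\ \ell_s(A_s)=j+1\}.$$

Write $S_{j,t}=\{s\in S_j:s<t\}$. By the definition of $\ell_s$,

$$w_{j,s}(A_s)>\gamma_j\quad\text{and}\quad w_{j+1,s}(A_s)\le2\gamma_j\qquad\text{for }s\in S_j.\tag{7}$$

For $s\in S_j$, let $I_s$ be the closed interval of length $2\gamma_j$ with left endpoint $\inf_{f\in\mathcal F_{j+1,s}}f(A_s)$. It contains $f(A_s)$ for every $f\in\mathcal F_{j+1,s}$.

A *predictor* for layer $j$ is a rule $e$ that outputs, at each $s\in S_j$, a number $e_s\in I_s$ determined by $(H_s,A_s)$. The next lemma approximates the relevant functions by few predictors. Because $I_s$ shrinks in proportion to the required accuracy, the count does not involve $C/\gamma_j$ or $T$.

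**Lemma 1.** *For each $j$ there is a family $\mathcal E_j$ of at most $e^h$ predictors with the following property. If $f\in\mathcal F$ and $f(A_s)\in I_s$ for all $s\in S_{j,t}$, then some $e\in\mathcal E_j$ satisfies $|e_s-f(A_s)|\le\alpha_j$ for all $s\in S_{j,t}$.*

*Proof.* We give two families and use the smaller. For the first, take each member of an $\alpha$-cover and project its value at $A_s$ onto $I_s$. This gives $N(\alpha)$ predictors with the required property.

For the second, suppose $D<\infty$. Call $s\in S_j$ a *key period* if $A_s$ is $\alpha_j$-independent of the actions in the earlier key periods of $S_j$. This is decided by $(H_s,A_s)$, and there are at most $D$ key periods. In each key period, divide $I_s$ into $14D$ equal closed cells. Their length is $\gamma_j/(7D)\le\alpha_j/\sqrt D$.

There is one predictor for each word $\omega\in[14D]^D$. At $s\in S_j$, it forms the set $V_s$ of all $g\in\mathcal F$ whose value in the $r$th key period lies in cell $\omega_r$, for every key period up to and including $s$. It outputs the projection of $\inf_{g\in V_s}g(A_s)$ onto $I_s$, or the midpoint of $I_s$ if $V_s$ is empty.

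Given $f$, choose $\omega$ to record cells containing its values in the key periods before $t$. Let $s\in S_{j,t}$. Then $f\in V_s$, and every $g\in V_s$ is within Euclidean distance $\alpha_j$ of $f$ on the key actions up to $s$. If $s$ is a key period, this gives $|g(A_s)-f(A_s)|\le\alpha_j$ directly. Otherwise the same inequality holds because $A_s$ is not $\alpha_j$-independent of those actions. Taking the infimum and projecting preserve the inequality. ∎

We now select a predictor from the data.

- Under Assumption 2, let $v_j=\sigma^2$ and $\psi(x)=x$.
- Under Assumption 2′, let $v_j=\sigma^2+4\gamma_j^2$ and $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$.

The evidence in favor of $e'$ against $e$ is

$$\Psi_{j,t}(e,e')=\sum_{s\in S_{j,t}}\psi\left(\frac{e'_s-e_s}{4v_j}\Big(R_s-\frac{e_s+e'_s}{2}\Big)\right).$$

Let $\hat e^{j,t}\in\mathcal E_j$ minimize $\max_{e'\in\mathcal E_j}\Psi_{j,t}(e,e')$. Write $\|f-e\|_{j,t}^2=\sum_{s\in S_{j,t}}(f(A_s)-e_s)^2$ and $L_j=2h+(j+1)\log4$. For $j=m-1,\dots,0$, define

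$$\mathcal F_{j,t}=\Big\{f\in\mathcal F_{j+1,t}:\ \|f-\hat e^{j,t}\|_{j,t}^2\le6\alpha_j^2|S_{j,t}|+32v_jL_j\Big\}.\tag{8}$$

The right side involves only earlier periods and the next coarser set, so the recursion is well defined. The following lemma is proved in Appendix A.

**Lemma 2.** *Under any policy, $\mathbb P(J=j+1\mid\theta)\le4^{-(j+1)}$ for $0\le j<m$. Consequently $\mathbb E[\gamma_J\mid\theta]\le2\gamma$.*

### 5.2. Bayesian Regret Bounds.

It remains to bound the number of periods in each layer. We adapt the argument of [20, Proposition 8].

**Lemma 3.** *On every sample path, $|S_j|\le2d+256\,d\,v_jL_j/\gamma_j^2$.*

*Proof.* Let $n=|S_j|$ and $\beta=24\alpha_j^2n+128v_jL_j$. By (7), (8) and the triangle inequality, each $t\in S_j$ has $f,\tilde f\in\mathcal F$ with

$$f(A_t)-\tilde f(A_t)>\gamma_j,\qquad\sum_{s\in S_{j,t}}\big(f(A_s)-\tilde f(A_s)\big)^2\le\beta.$$

Distribute the actions of $S_j$, in order, among $\lfloor\beta/\gamma_j^2\rfloor+1$ initially empty lists. When period $t$ is reached, some list contributes at most $\gamma_j^2$ to the displayed sum. Append $A_t$ to that list. Every list remains $\gamma_j$-independent, and so has length at most $d$. Therefore

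$$n\le d\Big(1+\frac{\beta}{\gamma_j^2}\Big)=d+\frac{24}{49}n+\frac{128\,d\,v_jL_j}{\gamma_j^2}.$$

Since $24/49<1/2$, the claim follows. ∎

Combining Proposition 1 with Lemmas 2 and 3 gives our main upper bound.

**Proposition 2.** *Let $\epsilon>0$, and let $d$ and $h$ be as in (6). Under Assumptions 1 and 2, for every $T$,*

$$\mathrm{BayesRegret}(T,\pi^{\rm PS})\le6\epsilon T+16dC+550\,\sigma\sqrt{dhT}.$$

*Under Assumptions 1 and 2′, the same bound holds after adding $2^{14}dC\big(h+\log(1+C\sqrt T/\sigma)\big)$.*

*Proof.* Take $\gamma=\max\{\epsilon,\ 45\sigma\sqrt{dh/T}\}$. If $\gamma\ge C$, regret is at most $\gamma T$ and we are done. Otherwise use the sets (8). We have $\sum_t\gamma_{\ell_t(A_t)}\le\gamma T+\sum_{j<m}2\gamma_j|S_j|$, so

$$\mathrm{BayesRegret}(T,\pi^{\rm PS})\le6\gamma T+16dC+1024\,d\sum_{j<m}\frac{v_jL_j}{\gamma_j}.$$

Now $L_j\le2h(j+2)$ and $\sum_{j\ge0}(j+2)2^{-j}=6$. When $v_j=\sigma^2$, the last term is thus at most $12288\,\sigma^2dh/\gamma\le274\,\sigma\sqrt{dhT}$. Also $6\gamma T\le6\epsilon T+270\,\sigma\sqrt{dhT}$. This proves the first claim.

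Under Assumption 2′ there is a further term

$$4096\,d\sum_{j<m}\gamma_jL_j\le8192\,dC\,(2h+m\log4).$$

The second claim follows because $2^m<2C/\gamma\le C\sqrt T/\sigma$. ∎

**Example 1 (A single scale).** Take $d=D=\max\{1,\dim_E(\mathcal F,\sigma/\sqrt T)\}$ and $\epsilon=7\sigma\sqrt{d/T}$. Then $\alpha=\sigma/\sqrt T$ and $6\epsilon T\le42\,\sigma\sqrt{dhT}$, which proves (2). Once $T\ge\sigma^{-2}$, this scale is no finer than the scale $1/T$ used in (1).

**Remark 1.** A policy that maximizes the function $U_t$ from Section 4 has $U_t(A_t^*)\le U_t(A_t)$. The same proof therefore shows that this optimistic policy satisfies the bounds of Proposition 2 for $\mathrm{Regret}(T,\pi,\theta)$, for every $\theta$.

## 6. Lower Bounds.

We now show that the product $dh$, the scale $\epsilon/\sqrt d$, and the entropy $D\log D$ in Proposition 2 are all necessary.

### 6.1. A Hard Class of Functions.

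Let $c_0$ be a sufficiently large universal constant. Fix integers $2\le d\le D$ and numbers $h,\epsilon$ with

$$d\ge c_0\log D,\qquad c_0\log D\le h\le D\log D,\qquad0<\epsilon\le\tfrac12\min\{\sigma,C\}.\tag{9}$$

These conditions force $d$ and $D$ to be large when $c_0$ is large. Set

$$k=\lfloor d/6\rfloor,\quad K=\lfloor D/4\rfloor,\quad M=D^3,\quad W=\lceil e^{h/200}\rceil,\quad Z=W^2,\quad\eta=3\epsilon/\sqrt k.$$

For large enough $c_0$, (9) implies

$$\begin{gathered}k\ge\max\{d/7,\ 80\log D\},\qquad18\eta\le\epsilon,\qquad6\eta\le50\epsilon/\sqrt d,\qquad W\ge M^2,\\ h/100\le\log Z\le\log(MZ)\le h/64\le\tfrac18K\log K.\end{gathered}\tag{10}$$

The actions are pairs $(x,a)\in[M]^2$. The parameters are pairs $(i,z)\in[M]\times[Z]$, with the uniform prior. We call $a$ the *label* of the action and $i$ the label of the parameter.

We draw the class at random. For $i,a\in[M]$, let $u_i(a)\in\{0,1\}$ be independent fair bits. Given these bits, draw all the numbers $g_{i,z}(x,a)$ independently. Each is uniform on $[-1,1]$ if $u_i(a)=0$, and uniform on $[-3,-2]\cup[2,3]$ if $u_i(a)=1$. Define

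$$f_{i,z}(x,a)=\frac C2+\begin{cases}\epsilon,&a=i,\\ \eta\,g_{i,z}(x,a),&a\ne i.\end{cases}$$

The class is drawn once and is known to the agent.

The action sets are $\mathcal A_t=\{X_t\}\times[M]$, where each context $X_t$ is uniform on $[M]$ and independent of $\theta$ and the past. Rewards are $R_t=C/2+\sigma Y_t$, where $Y_t\in\{-1,1\}$ has conditional mean $(f_\theta(A_t)-C/2)/\sigma$. Assumption 1 holds, and Assumption 2 follows from Hoeffding's lemma.

The agent needs to learn only the label $i$. The magnitudes $|g_{i,z}|$ encode this label, which keeps the eluder dimension small. Their signs, however, average to nearly zero until she has learned about $z$. That takes on the order of $\sigma^2\log Z/\eta^2$ periods, which is of order $\sigma^2dh/\epsilon^2$. The next two lemmas make this precise. They are proved in Appendices B and C.

**Lemma 4.** *With positive probability, all of the following hold.*

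1. *For every $\gamma\ge6\eta$, there is no $\gamma$-independent sequence of length $6k$.*
2. *For every $\gamma\in(0,6\eta)$, there is no $\gamma$-independent sequence of length $4K$.*
3. *For every $i$ and every probability vector $\nu$ on $[Z]$ with $\max_z\nu(z)\le1/W$,*
$$\sum_{x,a}\Big(\sum_z\nu(z)g_{i,z}(x,a)\Big)^2\le72\log Z.$$

**Lemma 5.** *If part 3 of Lemma 4 holds and $9T\eta^2/\sigma^2\le(\log Z)/256$, then every policy has Bayesian regret at least $\epsilon T/3$.*

**Proposition 3.** *Let $c_1=10^{-8}$. Under (9), there is a problem satisfying Assumptions 1 and 2, with rewards in $\{C/2\pm\sigma\}$, such that:*

- *(a) $\log|\mathcal F|\le h$, and $\dim_E(\mathcal F,\gamma)\le D$ for all $\gamma>0$;*
- *(b) $\dim_E(\mathcal F,\gamma)\le d$ and $N(\gamma)\le D^3$ for $\gamma\ge50\epsilon/\sqrt d$;*
- *(c) $\dim_E(\mathcal F,\gamma)=0$ and $N(\gamma)=1$ for $\gamma\ge2\epsilon$;*
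- *(d) $\mathrm{BayesRegret}(T,\pi)\ge\epsilon T/3$ for every policy $\pi$ and every $T\le c_1\sigma^2dh/\epsilon^2$.*

*Proof.* Fix a class provided by Lemma 4. Two functions with the same label are within $6\eta$ in the supremum norm, and any two functions are within $7\epsilon/6$. With Lemma 4 and (10), this gives (a), (b) and (c). For (d), we have

$$\frac{9T\eta^2}{\sigma^2}=\frac{81T\epsilon^2}{k\sigma^2}\le567c_1h\le\frac{\log Z}{256},$$

so Lemma 5 applies. ∎

### 6.2. Exact Orders of Regret.

Say that a family of problems has *worst-case order* $r$ if both

$$\sup\ \mathrm{BayesRegret}(T,\pi^{\rm PS})\qquad\text{and}\qquad\sup\ \inf_\pi\mathrm{BayesRegret}(T,\pi)$$

lie between two positive constant multiples of $r$. The suprema are over the family. The first quantity dominates the second, so it suffices to bound the first from above and the second from below.

**Proposition 4.** *Let $d$ be a sufficiently large integer, let $d^{c_0}\le N\le\infty$, and put $h=\min\{\log N,\ d\log d\}$. Consider problems with $|\mathcal F|\le N$ and $\dim_E(\mathcal F,\gamma)\le d$ for all $\gamma>0$. The following hold with universal constants.*

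1. *Under Assumptions 1 and 2, the worst-case order is $dC+\sigma\sqrt{dhT}$ whenever $T\ge dh\max\{1,\sigma^2/C^2\}$.*
2. *For rewards in $[0,1]$, the worst-case order is $\min\{T,\sqrt{dhT}\}$ for every $T$.*

*Proof.* For the upper bound in part 1, apply Proposition 2 with $D=d$ and let $\epsilon\downarrow0$. For the lower bound, Proposition 3 with $D=d$ and $\epsilon=\sigma\sqrt{c_1dh/T}$ gives the term $\sigma\sqrt{dhT}$.

For the term $dC$, take the functions $C\,\mathbf 1\{a=i\}$ on $d$ actions, with a uniform prior and no noise. This class has eluder dimension at most $d$. Any policy finds the optimal action within $t$ periods with probability at most $t/d$. It therefore loses at least $C/2$ in expectation in each of the first $\lfloor d/2\rfloor$ periods.

In part 2, take $C=1$ and $\sigma=1/2$. Regret never exceeds $T$, and $d\le\sqrt{dhT}$ when $T\ge d$, which gives the upper bound. For the lower bound, use Proposition 3 with $\epsilon=\min\{1/4,\ \sigma\sqrt{c_1dh/T}\}$. ∎

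The same construction also covers classes whose dimension grows as the scale shrinks.

**Proposition 5.** *Fix $p>0$. Consider problems with rewards in $[0,1]$ and $\dim_E(\mathcal F,\gamma)\le\gamma^{-p}$ for $\gamma\in(0,1]$. For large $T$, the worst-case order is*

$$T\left(\frac{\log T}{T}\right)^{2/(p+2)^2}.$$

*If we also require $\log N(\gamma)\le\gamma^{-q}$ on $(0,1]$, where $0<q\le p$, then the worst-case order is*

$$T^{\,1-\frac{2}{(p+2)(q+2)}}.$$

*The constants depend only on $p$ and $q$.*

*Proof.* Let $\varphi(\epsilon)=\epsilon^{-p(p+2)/2}\log(1/\epsilon)$ in the first case and $\varphi(\epsilon)=\epsilon^{-q(p+2)/2}$ in the second. Let $\epsilon_T$ solve $T\epsilon^{p+2}=\varphi(\epsilon)$. In both cases the claimed order is that of $\epsilon_TT$.

For the upper bound, apply Proposition 2 with $\epsilon=\epsilon_T$, $d=\lceil\epsilon^{-p}\rceil$ and $D=\lceil\alpha^{-p}\rceil$. Since $\alpha$ is of order $\epsilon^{(p+2)/2}$, we have $h=O(\varphi(\epsilon))$. Hence $d\le dh=O(\epsilon^2T)$, and every term of the bound is $O(\epsilon T)$.

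For the lower bound, take $\epsilon=c\,\epsilon_T$ for a small constant $c$, and set

$$d=\lfloor(2\epsilon)^{-p}\rfloor,\qquad\alpha'=50\epsilon/\sqrt d,\qquad D=\lfloor(\alpha')^{-p}\rfloor.$$

Let $h=D\log D$ in the first case and $h=(\alpha')^{-q}$ in the second. Since $\log D=O(\log(1/\epsilon))$, condition (9) holds for large $T$. In the second case we also have $3\log D\le(2\epsilon)^{-q}$ for large $T$.

The class of Proposition 3 belongs to the family. This follows from (a) for $\gamma<\alpha'$, from (b) for $\alpha'\le\gamma<2\epsilon$, and from (c) for $\gamma\ge2\epsilon$.

Finally, $dh/\epsilon^2$ is at least a constant, independent of $c$, times $\varphi(\epsilon)\epsilon^{-(p+2)}\ge c^{-(p+2)}T$. So (d) applies when $c$ is small enough. ∎

For example, $p=q=1$ gives the exponent $7/9$. The analysis in [13] gives $5/6$ for these growth rates.

## 7. Fixed Action Sets.

The lower bound uses random contexts to prevent the agent from sampling one action many times. Posterior sampling need not take that opportunity even when it is available.

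**Proposition 6.** *In the problem of Proposition 3, make every action available in every period. Posterior sampling with ties broken uniformly at random still satisfies the lower bound in (d). Its worst-case Bayesian regret therefore has the orders stated in Propositions 4 and 5 even if $\mathcal A_t=\mathcal A$ is required.*

*Proof.* The maximizers of $f_{i,z}$ are exactly the actions $(x,i)$ with $x\in[M]$. Posterior sampling thus draws a label from the posterior, and draws $x$ uniformly and independently of everything else. Regard this $x$ as the context $X_t$. The actions and rewards are then distributed as under a policy for the original problem, with the same regret. Now apply (d). The example used for the term $dC$ already has a fixed action set. ∎

A policy that deliberately repeats actions can avoid the finer scale $\alpha$. The following is a version of phased elimination (see, e.g., [16]), with an independent sequence in place of an optimal design.

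**Proposition 7.** *Suppose that $\mathcal A_t=\mathcal A$ for all $t$ and that Assumptions 1 and 2 hold. Let $\epsilon>0$, and let $d\ge\dim_E(\mathcal F,\epsilon)$ be a positive integer. For each $T$, some policy satisfies*

$$\mathrm{Regret}(T,\pi,\theta)=O\big(\epsilon T+dC+\sigma d\sqrt T\big)$$

*for every $\theta$, with a universal constant.*

*Proof.* Let $\gamma=\max\{\epsilon,\ \sigma d/\sqrt T\}$. We may assume $\gamma<C$, and define $\gamma_j$ and $m$ as in Section 4. Start with $B_m=\mathcal A$. In phases $j=m-1,\dots,0$, proceed as follows.

1. Choose a $\gamma_j$-independent sequence in $B_{j+1}$ that cannot be extended within $B_{j+1}$. Play each of its at most $d$ actions $n_j=\lceil32\sigma^2(d+j)/\gamma_j^2\rceil$ times.
2. Choose $\hat f\in\mathcal F$ whose values on the sequence are within Euclidean distance $\gamma_j/2$ of the sample means. If there is none, choose any $\hat f\in\mathcal F$.
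3. Set $B_j=\{a\in B_{j+1}:\hat f(a)\ge\sup_{B_{j+1}}\hat f-2\gamma_j\}$.

Afterwards, play any action in $B_0$. For the analysis, let all phases finish even if they extend beyond $T$.

Say that phase $j$ fails if its sample means are farther than $\gamma_j/2$ from the true means in Euclidean distance. By (4), this has probability at most $2^{d/2}e^{-2(d+j)}\le4^{-(j+1)}$. Let $J$ be the least index such that no phase $j\ge J$ fails. Then $\mathbb E[\gamma_J\mid\theta]\le2\gamma$.

If phase $j$ does not fail, then $\hat f$ and $f_\theta$ are within Euclidean distance $\gamma_j$ on the sequence. Since the sequence cannot be extended, $|\hat f-f_\theta|\le\gamma_j$ on all of $B_{j+1}$. By downward induction, for $j\ge J$ the set $B_j$ contains an optimal action, and all its actions lose at most $4\gamma_j$.

For every $j$, actions in $B_j$ therefore lose at most $4\gamma_j+4\gamma_J$. The regret is at most

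$$12\gamma T+\sum_{j<m}8\gamma_j\,d\,n_j=O\big(\gamma T+dC+\sigma^2d^2/\gamma\big),$$

which gives the claim. ∎

With a fixed action set and bounded eluder dimension, the worst case of posterior sampling thus exceeds the minimax regret by a factor of order at least $\sqrt{\log d}$ for large $T$. Under $\dim_E(\mathcal F,\gamma)\le\gamma^{-p}$, Proposition 7 gives regret $O(T^{1-1/(2p+2)})$. Since $(p+2)^2>4p+4$, the gap is then a power of $T$.

## 8. Conclusion.

We have found, up to constant factors, the best guarantee for posterior sampling in terms of eluder dimension and entropy. The two quantities must multiply, but entropy beyond $d\log d$ causes no further regret, and no logarithm of the horizon is needed. When action sets may change, posterior sampling has the optimal worst case. When they are fixed, a policy that repeats a few informative actions has a smaller one.

Our lower bounds require $d$ to be large and $N$ to be at least polynomial in $d$. We have not optimized the numerical constants, nor determined the best additive term under a variance assumption alone.

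## Appendix A. Proof of Lemma 2.

Fix $j$, condition on $\theta$, and write $f_s=f_\theta(A_s)$ and $\lambda=1/(4v_j)$. Fix $e,e'\in\mathcal E_j$. For $s\in S_j$, let

$$Q_s=(e'_s-e_s)\Big(R_s-\frac{e_s+e'_s}2\Big).$$

Its conditional mean given $(H_s,\theta,A_s)$ is $\mu_s=\frac12\big[(e_s-f_s)^2-(e'_s-f_s)^2\big]$.

We claim that, whenever $f_s\in I_s$,

$$\log\mathbb E\big[e^{\psi(\lambda Q_s)}\mid H_s,\theta,A_s\big]\le\lambda\mu_s+\tfrac12\lambda^2v_j(e_s-e'_s)^2.\tag{11}$$

Under Assumption 2 this is immediate. Under Assumption 2′, we use $e^{\psi(x)}\le1+x+x^2/2$. For $x<0$, this inequality follows from $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4$. Since $f_s$, $e_s$ and $e'_s$ all lie in $I_s$, the conditional second moment of $Q_s$ is at most $(e_s-e'_s)^2(\sigma^2+4\gamma_j^2)$. Then (11) follows from $\log(1+y)\le y$.

Because $(e_s-e'_s)^2\le2(e_s-f_s)^2+2(e'_s-f_s)^2$, the right side of (11) is at most

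$$b_s=\tfrac{3\lambda}4(e_s-f_s)^2-\tfrac\lambda4(e'_s-f_s)^2.$$

The event $\{s\in S_j,\ f_s\in I_s\}$ is determined by $(H_s,\theta,A_s)$. So the running product of $\exp(\psi(\lambda Q_s)-b_s)$ over such periods is a nonnegative supermartingale starting at one. By the maximal inequality, it ever exceeds $e^{L_j}$ with probability at most $e^{-L_j}$. The probability that this happens for some pair $(e,e')$ is at most $e^{2h-L_j}=4^{-(j+1)}$.

Suppose it happens for no pair, and suppose $f_\theta\in\mathcal F_{j+1,t}$ for all $t\le T$. Then $f_s\in I_s$ for all $s\in S_j$. For all $t\le T$ and all pairs, dropping the subscripts $j,t$, we obtain

$$\Psi(e,e')\le\tfrac{3\lambda}4\|f_\theta-e\|^2-\tfrac\lambda4\|f_\theta-e'\|^2+L_j.\tag{12}$$

Lemma 1 gives $e^*$ with $\|f_\theta-e^*\|^2\le\alpha_j^2|S_{j,t}|$. By the choice of $\hat e$ and (12),

$$\Psi(\hat e,e^*)\le\max_{e'}\Psi(e^*,e')\le\tfrac{3\lambda}4\|f_\theta-e^*\|^2+L_j.$$

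Since $\psi$ is odd, (12) also gives

$$\Psi(\hat e,e^*)=-\Psi(e^*,\hat e)\ge\tfrac\lambda4\|f_\theta-\hat e\|^2-\tfrac{3\lambda}4\|f_\theta-e^*\|^2-L_j.$$

Together these imply $\|f_\theta-\hat e\|^2\le6\alpha_j^2|S_{j,t}|+32v_jL_j$. Thus $f_\theta\in\mathcal F_{j,t}$ for all $t\le T$, so $J\ne j+1$. This proves the first claim. For the second,

$$\mathbb E[\gamma_J\mid\theta]\le\gamma+\sum_{j\ge0}4^{-(j+1)}2^{j+1}\gamma=2\gamma.\qquad∎$$

## Appendix B. Proof of Lemma 4.

We show that each part fails with probability less than $1/3$ when $c_0$ is large. By (10), $\epsilon-3\eta\ge5\epsilon/6\ge15\eta$ and $\epsilon+3\eta\le7\epsilon/6$.

### B.1. Large Scales.

For $i\ne i'$, all $z,z'$ and every action,

$$|f_{i,z}(x,a)-f_{i',z'}(x,a)|\ge\eta\,\mathbf 1\{u_i(a)\ne u_{i'}(a)\}.\tag{13}$$

If $a\notin\{i,i'\}$, this holds because the two possible supports of $g$ are at distance one. Otherwise the difference is at least $\epsilon-3\eta$.

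Suppose there is a $\gamma$-independent sequence of length $6k$ with $\gamma\ge6\eta$. At an action with label $a$, the witnesses satisfy $f-\tilde f>6\eta$. So $f$ has label $a$, $\tilde f$ has some label $b\ne a$, and $\gamma<7\epsilon/6$.

Each earlier action with label $a$ contributes at least $(5\epsilon/6)^2$ to the sum in (3). Since $2(5/6)^2>(7/6)^2$, each label occurs at most twice. We can therefore pass to a subsequence of $3k$ actions with distinct labels, keeping the same witnesses.

Let $G$ be the set of the first $k$ labels. Each of the remaining $2k$ actions gives a pair $(a,b)$ as above. By (3) and (13), the rows $u_a$ and $u_b$ differ on at most $\gamma^2/\eta^2<k/4$ elements of $G$.

Select these pairs one at a time. On selecting $(a,b)$, discard the pair whose first entry is $b$, if there is one. This yields a list of $k$ pairs in which each first entry appears in no earlier pair.

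Now fix any $k$-set $G$ and any list of this form. Each pair contains a new row, so the vectors $(u_a(c)\oplus u_b(c))_{c\in G}$ are independent and uniform on $\{0,1\}^k$. By Hoeffding's inequality, they all have weight at most $k/4$ with probability at most $e^{-k^2/8}$.

There are at most $M^{3k}$ choices of set and list. So part 1 fails with probability at most $(D^9e^{-k/8})^k\le D^{-k}$.

### B.2. Small Scales.

Suppose there is a $\gamma$-independent sequence of length $4K$ with $\gamma<6\eta$. Its actions are distinct, and so are its witness pairs, viewed as unordered pairs of parameters. A repetition of either kind would contribute more than $\gamma^2$ to the sum in (3).

Call an action *free* for a parameter if their labels differ. We claim there are a set $B$ of at most $3K$ actions and $K$ distinct pairs of parameters such that:

- the two functions of each pair are within Euclidean distance $6\eta$ on $B$;
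- each parameter in these pairs has at least $K$ free actions in $B$.

If every label occurs fewer than $2K$ times in the sequence, take the first $3K$ actions and the witnesses of the last $K$.

Otherwise, some label $i$ occurs at least $2K$ times. Let $B$ consist of its first $K$ occurrences, and take the witnesses of the next $K$. Two such witnesses cannot both have label $i$, since they would agree at their own action. Nor can exactly one have label $i$, since they would then differ by at least $15\eta$ at each action of $B$. So all of $B$ is free for both. This proves the claim.

The $K$ pairs are the edges of a simple graph. A graph whose spanning forests have $n$ edges has at most $n(n+1)/2\le n^2$ edges. By growing a spanning forest one vertex at a time, we can thus list $r=\lceil\sqrt K\rceil$ of the pairs so that each contains a parameter appearing in no earlier pair.

Fix $B$ and such a list, with at least $K$ free actions for each parameter, and condition on $u$. Reveal the functions in the order of the list, with a new parameter of each pair revealed last. Its values at $K$ free actions are independent of one another and of everything revealed so far. They have densities at most $1/(2\eta)$.

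A ball of radius $6\eta$ in $\mathbb R^K$ has volume at most $(6\eta)^K(2\pi e/K)^{K/2}$. Each pair is therefore within distance $6\eta$ on $B$ with conditional probability at most $(13/\sqrt K)^K$.

There are at most $M^{6K}$ choices of $B$. By (10), there are at most $(MZ)^{2r}\le K^{rK/4}$ lists. So part 2 fails with probability at most

$$\Big[M^6\big(13K^{-1/4}\big)^r\Big]^K.$$

This tends to zero as $D\to\infty$, since $M=D^3$ and $r\ge\sqrt{\lfloor D/4\rfloor}$.

### B.3. Averages over the Nuisance Parameter.

Every admissible $\nu$ is a convex combination of uniform distributions on $W$-element subsets of $[Z]$. The left side in part 3 is convex in $\nu$, so it suffices to treat those distributions.

Fix $i$ and such a subset, and let $\zeta\in\mathbb R^{M^2}$ be the average of $g_{i,z}$ over it. Given $u$, the entries of $g$ are independent, centered and bounded by $3$ in absolute value. Hence (4) applies with $s^2=9/W$, and

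$$\mathbb P\big(\|\zeta\|_2^2>72\log Z\big)\le2^{M^2/2}Z^{-2W}.$$

There are at most $MZ^W$ choices, and $M^2\le W$. So part 3 fails with probability at most $M(\sqrt2/Z)^W<1/3$. ∎

## Appendix C. Proof of Lemma 5.

Fix a policy. Write $A_t=(X_t,a_t)$ and $V=9T\eta^2/\sigma^2$. Let $P_i$ be the law of the $T$ periods of data given that the true label is $i$, with $z$ uniform. Let $P_0$ be the law under the same policy when the $Y_t$ are independent fair signs, and let $\mathbb E_0$ be the corresponding expectation.

**Step 1: The posterior of $z$ stays spread out.** Fix $i$ and put $y_s(z)=(\eta/\sigma)\,g_{i,z}(A_s)\mathbf 1\{a_s\ne i\}$. Then $|y_s(z)|\le3\eta/\sigma\le1/2$. Given label $i$, the posterior of $z$ before period $t$ is

$$\nu_t(z)=\frac{\Lambda_t(z)}{\sum_{z'}\Lambda_t(z')},\qquad\Lambda_t(z)=\prod_{s<t}\big(1+Y_sy_s(z)\big).$$

We study this function of the data under $P_0$. Let $b=(\log Z)/8$. By Azuma's inequality and $V\le(\log Z)/256$, for each $t\le T$ and each $z$,

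$$P_0\Big(\Big|\sum_{s<t}Y_sy_s(z)\Big|>b\Big)\le2e^{-b^2/(2V)}\le2Z^{-2}.$$

Also $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$. So with probability at least $1-2/Z$, every $\log\Lambda_t(z)$ lies in $[-b-V,\ b]$. On this event,

$$\max_z\nu_t(z)\le e^{2b+V}/Z\le Z^{-1/2}=1/W.$$

Let $\bar g_t=\sum_z\nu_t(z)g_{i,z}$. This function and the event above are determined before $X_t$ is drawn. On the event, we use $\bar g_t(A_t)^2\le\sum_a\bar g_t(X_t,a)^2$, average over $X_t$, and apply part 3 of Lemma 4. Off the event, we use $|\bar g_t|\le3$. This gives

$$\mathbb E_0\,\bar g_t(A_t)^2\le\frac{72\log Z}{M}+\frac{18}{Z}.\tag{14}$$

**Step 2: The data say little about the label.** Under $P_i$, the mean of $Y_t$ given $(H_t,A_t)$ is $\mu_t=\epsilon/\sigma$ if $a_t=i$, and $\mu_t=(\eta/\sigma)\bar g_t(A_t)$ otherwise. In both cases $|\mu_t|\le1/2$. Contexts and actions have the same conditional laws under $P_0$ and $P_i$. The chain rule for relative entropy therefore gives

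$$\mathrm{KL}(P_0\|P_i)=\sum_{t=1}^T\mathbb E_0\Big[-\tfrac12\log(1-\mu_t^2)\Big]\le\sum_{t=1}^T\mathbb E_0\mu_t^2.$$

Average over $i$, using (14) and $\sum_iP_0(a_t=i)=1$:

$$\frac1M\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{T\epsilon^2}{\sigma^2M}+\frac V9\Big(\frac{72\log Z}M+\frac{18}Z\Big)=V\Big(\frac k{81M}+\frac{8\log Z}M+\frac2Z\Big).$$

We have $V\le\log Z\le D\log D$, $k\le D$ and $Z\ge M=D^3$. The right side is thus at most $11(\log D)^2/D$, which is at most $1/8$ for large $D$.

**Step 3: Regret.** By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_i$ is at most $1/4$. For every $t\le T$, it follows that

$$\frac1M\sum_iP_i(a_t=i)\le\frac1M+\frac14\le\frac12.$$

An action with the wrong label loses at least $\epsilon-3\eta\ge5\epsilon/6$. The Bayesian regret is therefore at least $5\epsilon T/12\ge\epsilon T/3$. ∎
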